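# Warped kernels of bandwidth $1/(n\ln n)$: minimax estimation of the residual variance under an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s$ be the regression function of $Y$ on a real covariate $X$, whose continuous distribution function $F$ is unknown and otherwise arbitrary. As in the warping method, regularity is imposed on $g=s\circ F^{-1}$. We show that the mean of a warped kernel statistic with bandwidth of order $1/(n\ln n)$, smaller than the distance between neighbouring observations, can be estimated from the responses and the ranks of the covariate. This gives a data-driven estimator of the residual variance $\mathbb E(Y-s(X))^2$, which satisfies an oracle-type inequality whenever $\mathbb EY^8<\infty$. In Gaussian and in binary regression, with $g$ in a Hölder ball of index $\beta\in(0,1]$, we prove that the minimax quadratic risk is of order $(n\ln n)^{-4\beta}+n^{-1}$, and our estimator attains it adaptively. Not knowing $F$ therefore costs a power of $n$ exactly when $\beta<1/4$. For binary responses, the same scale is the threshold for consistent estimation of $\mathbb E\,\Phi(s(X))$, for every continuous non-affine $\Phi$. Finally, unions of $d$ intervals can be tested at any fixed accuracy, under any design, from $O(d/\ln d)$ noiseless observations.

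**Keywords:** Adaptive estimator. Minimax rate. Rank statistics. Residual variance. Warped kernel.

**AMS Subject Classification 2020:** 62G08; 62G30; 62C20.

## 1. Introduction

### 1.1. Motivation

The warping device of Yang (1981), Stute (1984) and Kerkyacharian and Picard (2004) replaces a covariate $X$ by the uniform variable $U=F(X)$. Chagny (2012) combined it with the selection rule of Goldenshluger and Lepski (2011). She obtained adaptive kernel estimators in several models, with no upper or lower bound on the design density. Her theorems are proved for known $F$, and she argues that the empirical distribution function can be substituted for it. A multivariate version is due to Chagny, Laloë and Servien (2019).

This raises a basic question: how much information is lost when the $F(X_i)$ are known only through their ranks? Estimating the regression function $s$ involves bandwidths much larger than $1/n$, where the difference is hard to see. Nonlinear functionals of $s$ involve smaller bandwidths. The first such functional is the squared norm $\int s^2\,dF$ in which warped estimators are assessed, or equivalently the residual variance
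$$\sigma^2=\mathbb E\big[(Y-s(X))^2\big]=\mathbb E[Y^2]-\int_0^1g^2(u)\,du,\qquad g=s\circ F^{-1}.$$

One might expect ranks to be as good as the true positions. One might also expect them to be no better than an equispaced design. We show that both guesses are wrong, and we identify the exact rate (Table 1). The result concerns functionals of $s$, and does not contradict the plug-in principle for $s$ itself.

| Design | Minimax quadratic risk for $\sigma^2$ | Source |
|---|---|---|
| Fixed, equispaced | $n^{-4\beta}$ | Wang et al. (2008) |
| Random, $F$ known | $n^{-8\beta/(4\beta+1)}$ | Shen et al. (2020) |
| Random, $F$ unknown | $(n\ln n)^{-4\beta}$ | Corollary 1 |

*Table 1. Gaussian regression, with $g$ Hölder of index $\beta<1/4$.*

### 1.2. Examples

We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of $(X,Y)$. Except in Section 5.2, $F$ is continuous. The upper bound needs no model for the noise. The lower bounds are proved in two examples.

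**Example E1: Gaussian regression.** Here $Y=s(X)+\sigma\varepsilon$, where $\varepsilon$ is standard Gaussian and independent of $X$, $|s|\le1$ and $1\le\sigma^2\le2$.

Estimators of $\sigma^2$ based on successive differences are classical (Rice, 1984), and Tong and Wang (2005) extrapolate from several lags when $s$ is smooth. The random-design rate of Table 1 is the rate of Bickel and Ritov (1988) for quadratic functionals. It remains attainable when the design density is unknown but bounded above and below. See Aronow and Lopatto (2026), and Dobriban et al. (2026) for recent progress at higher smoothness. These methods select unusually close pairs of design points. When $F$ is arbitrary, the values of the $X_i$ do not show which pairs are close in the warped scale.

**Example E2: Binary regression.** Here $Y\in\{0,1\}$, so that $\sigma^2=\int g(1-g)$.

In this case $1-\sigma^2/\mathrm{Var}(Y)$ is both the Sobol index of $X$ and the dependence coefficient of Chatterjee (2021). Its rank estimators use one neighbour (Chatterjee, 2021; Gamboa et al., 2022; Chhaibi et al., 2026) or an average over several neighbours (Lin and Han, 2023). To our knowledge, the best rate attainable from ranks for rough $g$ was not known.

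### 1.3. The method

The warped distance from an observation to its $k$-th successor is unobserved, but its law is known. We find a signed combination of these laws, for $k\le 8m+1$, which is a probability density concentrated at the scale $1/(nm)$. Its coefficients grow at most exponentially in $m$, so $m$ can be taken of order $\ln n$.

Two earlier ideas lie behind this construction. Shapiro and Silverman (1960) showed that the covariances of a Poisson-sampled sequence determine those of the underlying process. The effective sample size $n\ln n$, and its link with polynomial approximation, come from the problem of unseen species (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019).

For the lower bounds, we reduce to rank procedures by Ramsey's theorem, a device used for instance by Moran et al. (1985) and Diakonikolas et al. (2023). Example E2 is then close to a species problem. Example E1 is harder, because a continuous regression function has to imitate additional independent noise at *every* observation. We achieve this with a branching family of nested excursions, combined with moment matching as in Wang et al. (2008).

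### 1.4. Organization of the paper

Section 2 defines the estimator and Section 3 states the risk bounds. Section 4 applies them to familiar statistics. Section 5 treats other functionals and a testing problem. All proofs are in Section 6.

## 2. The method of estimation

### 2.1. Notations

Set $U_i=F(X_i)$. We extend $g$ to a $1$-periodic function and define
$$D(t)=\frac12\int_0^1\big(g(u+t)-g(u)\big)^2du,\qquad \omega(g,h)=\sup_{0\le t\le h}\sqrt{2D(t)}.$$
The *concomitants* $Y_{[1]},\dots,Y_{[n]}$ are the responses sorted by increasing $X_i$, with indices read modulo $n$. Throughout, $n\ge1000$ and $\mathcal M_n=\{1,\dots,\lfloor\ln n\rfloor\}$. The positive constants $c,C$ may change from line to line, and are numerical unless stated otherwise.

### 2.2. Collection of estimators

Consider the statistics
$$R_k=\frac1{2n}\sum_{i=1}^n\big(Y_{[i+k]}-Y_{[i]}\big)^2 .$$
On the circle $\mathbb R/\mathbb Z$, the distance from $U_1$ to its $k$-th successor is independent of $U_1$. It has the Beta$(k,n-k)$ density
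$$B_k(t)=(n-1)\binom{n-2}{k-1}(1-t)^{n-2}\Big(\frac t{1-t}\Big)^{k-1},\qquad 0<t<1 .$$
The responses are independent given the design, so
$$\mathbb E[R_k]=\sigma^2+\int_0^1D(t)B_k(t)\,dt.\tag{1}$$

For $m\in\mathcal M_n$, let $h_m=1/(nm)$ and
$$\Pi_m(y)=\prod_{j=1}^m\Big(1-\frac y{j^2}\Big)^8=\sum_{j=0}^{8m}p_{m,j}\,y^j,\qquad K_m(t)=\frac{(1-t)^{n-2}}{Z_m}\,\Pi_m\Big(\frac{nm}{100}\,\frac t{1-t}\Big),$$
where $Z_m$ makes $K_m$ a probability density on $(0,1)$. Then $K_m=\sum_{k=1}^{8m+1}w_{m,k}B_k$, with
$$w_{m,k}=\frac{p_{m,k-1}\,(nm/100)^{k-1}}{Z_m\,(n-1)\binom{n-2}{k-1}},\qquad\sum_kw_{m,k}=1 .$$
We set
$$T_m=\sum_kw_{m,k}R_k,\qquad S_m=\sum_kk\,|w_{m,k}|.$$
By (1),
$$\mathbb E[T_m]=\sigma^2+\int_0^1DK_m=\frac12\,\mathbb E\Big[(Y_2-Y_1)^2\,K_m\big((U_2-U_1)\bmod1\big)\Big].\tag{2}$$
Thus $T_m$ does not involve $F$, but has exactly the mean of a warped kernel statistic built with the true $F$. The next lemma shows that the bandwidth is of order $h_m$.

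**Lemma 1.** *For $m\in\mathcal M_n$ and $0<t<1$,*
$$\frac c{h_m}\mathbf 1_{t\le h_m}\le K_m(t)\le\frac C{h_m}\Big(1+\frac t{h_m}\Big)^{-4},\qquad S_m\le e^{17m}.$$

### 2.3. Automatic selection

We use a rule of Goldenshluger–Lepski type, with all indices in $\mathcal M_n$:
$$V(m)=\frac{mS_m^2}{\sqrt n},\qquad A(m)=\max_{m'\ge m}\big(|T_{m'}-T_m|-V(m')\big)_+,$$
$$\hat m=\arg\min_m\{A(m)+V(m)\},\qquad\hat\sigma^2=T_{\hat m}.\tag{3}$$
No unknown quantity enters this definition.

## 3. Theoretical results

### 3.1. Smoothness classes

A *modulus* is a concave nondecreasing function $\Omega$ on $\mathbb R_+$ with $\Omega(0)=0$. Let $\mathcal H(\Omega)$ be the set of $1$-periodic functions such that $|g(u)-g(u')|\le\Omega(|u-u'|)$. The Hölder ball $\mathcal H(\beta,L)$ corresponds to $\Omega(h)=Lh^\beta$, with $0<\beta\le1$ and $L>0$. In each example, define
$$\mathcal R_n(\mathcal H)=\inf_{\tilde\sigma^2}\ \sup\ \mathbb E\big[(\tilde\sigma^2-\sigma^2)^2\big].$$
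The infimum is over all estimators based on $(X_i,Y_i)_{i\le n}$. The supremum is over all laws of the example with $F$ continuous and $g\in\mathcal H$.

### 3.2. Risk bounds

**Theorem 1.** *For every law of $(X,Y)$ with $F$ continuous and $\mathbb E[Y^8]<\infty$, the estimator (3) satisfies*
$$\mathbb E\big[(\hat\sigma^2-\sigma^2)^2\big]\le C\min_{m\in\mathcal M_n}\Big\{\omega\Big(g,\frac1{nm}\Big)^4+\frac{e^{70m}}n\Big\}+C\,\frac{\mathbb E[Y^8]}n.\tag{4}$$

**Theorem 2.** *(i) In Example E1, for each $\beta\in(0,1]$ and $L>0$, there are $c>0$ and $n_0$, depending on $\beta$ and $L$, such that*
$$\mathcal R_n(\mathcal H(\beta,L))\ge c\,(n\ln n)^{-4\beta}\qquad(n\ge n_0).$$
*(ii) In Example E2, there are numerical $c>0$ and $n_0$ such that, for every modulus $\Omega$,*
$$\mathcal R_n(\mathcal H(\Omega))\ge c\,\min\Big\{1,\Omega\Big(\frac1{n\ln n}\Big)\Big\}^4\qquad(n\ge n_0).$$
*Both bounds remain true if the law of $X$ is restricted to finite Gaussian mixtures, with any number of components.*

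**Corollary 1.** *In both examples, for each $\beta\in(0,1]$ and $L>0$, as $n\to\infty$,*
$$\mathcal R_n(\mathcal H(\beta,L))\asymp(n\ln n)^{-4\beta}+n^{-1}.$$
*The estimator (3), which depends on neither $\beta$ nor $L$, attains this rate.*

Some comments follow.

- **About the price of an unknown $F$.** If $F$ is known, the right-hand side of (2) can be estimated by a U-statistic, with the uniform kernel on $[0,h]$ for any $h$. Its risk is $O(h^{4\beta}+n^{-1}+n^{-2}h^{-1})$, which gives $n^{-8\beta/(4\beta+1)}+n^{-1}$. Hence the price is a power of $n$ if $\beta<1/4$, and a constant otherwise.
- **About rank procedures.** The proof of Theorem 2 shows that the same lower bounds hold under the uniform design, for every estimator that uses the $X_i$ only through their ranks.
- **About adaptation.** It costs only a constant here. For quadratic functionals in white noise, it costs a logarithmic factor at low smoothness (Efromovich and Low, 1996).
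- **About the assumptions.** Theorem 1 allows the noise to depend on $X$, and covers the Nikol'skii condition $\omega(g,h)\le Lh^\beta$. Periodicity is harmless: for bounded $g$, the junction at $0$ adds $O(h)$ to $\omega^2$, hence $O(n^{-2})$ to (4). The numerical constants are large and have not been optimized, so the logarithmic gain is an asymptotic statement.

## 4. Illustration

### 4.1. Explained variance and variance function

The moments of $Y$ that we need are estimable with risk $O(1/n)$. For $\beta<1/4$, the rate $(n\ln n)^{-4\beta}$ is therefore also minimax for $\int s^2dF$. The same holds for the Sobol index, over laws with $\mathrm{Var}(Y)\ge1/8$.

The usual statistic $R_1$ does not attain this rate. For $g(u)=1/2+a\sin(2\pi nu)$ with $a\asymp n^{-\beta}$, we have $D(t)=a^2(1-\cos2\pi nt)/2$, and (1) gives a bias of order $n^{-2\beta}$.

Now add an unknown mean to the multiplicative model of Chagny (2012), so that $Y=s(X)+\sigma(X)\varepsilon$ with Gaussian $\varepsilon$. An estimator of $\sigma^2(\cdot)$, evaluated at one extra design point, estimates a constant variance. By Theorem 2, its maximal risk in $L^2(dF)$ is at least of order $(n\ln n)^{-4\beta}$, over $g\in\mathcal H(\beta,L)$ and any class of variance functions containing the constants in $[1,2]$.

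### 4.2. Chatterjee's coefficient

The proof of Theorem 1 is unchanged if $Y$ takes values in a separable Hilbert space. Suppose that a real $Y$ has a continuous distribution function $F_Y$, and take $\mathbf 1_{Y\ge\cdot}\in L^2(dF_Y)$ as the response. Chatterjee's coefficient is then $\xi=1-6\sigma^2$, and
$$R_k=\frac1{2n}\sum_i\big|F_Y(Y_{[i+k]})-F_Y(Y_{[i]})\big|.$$
Replacing $F_Y$ by its empirical version changes $R_k$ by $O(n^{-1/2})$ in $L^4$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Lemma 2 below thus still holds, with the same centering. Consequently (4) applies to a pure rank estimator of $\xi$, with $g(u)=\mathbb P(Y\ge\cdot\mid U=u)$. Chatterjee's own statistic is $1-6R_1+O(1/n)$.

## 5. Extensions

### 5.1. Other integral functionals

In Example E2, the Bayes classification error and the conditional entropy of $Y$ both have the form $\mathbb E\,\Phi(s(X))=\int_0^1\Phi(g)$. All nonlinear functionals of this form have the same threshold.

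**Theorem 3.** *In Example E2, let $\Phi$ be continuous and not affine on $[0,1]$, and let $(\Omega_n)$ be a sequence of moduli. The minimax quadratic risk for $\int_0^1\Phi(g)$, over all continuous $F$ and all $g\in\mathcal H(\Omega_n)$, tends to zero if and only if*
$$\Omega_n\Big(\frac1{n\ln n}\Big)\longrightarrow0 .$$

For instance, if $g$ is $L_n$-Lipschitz, the Bayes error can be estimated uniformly consistently exactly when $L_n=o(n\ln n)$. It is classical that estimating $s$ itself requires $L_n=o(n)$.

### 5.2. Testing unions of intervals

Suppose that $Y=\mathbf 1_E(X)$ for an unknown Borel set $E$. The law of $X$ is now arbitrary, and may have atoms. We wish to test
$$H_0:\ E\text{ is a union of at most }d\text{ intervals}$$
against
$$H_1:\ \mathbb P(X\in E\,\triangle\,E')\ge\epsilon\ \text{ for every such union }E'.$$
Blais, Ferreira Pinto and Harms (2021) proved that, for a small fixed $\epsilon$, order $d/\ln d$ observations are necessary. The best upper bound known to us is the $O(d)$ obtained by learning $E$; see also Ferreira Pinto and Harms (2023). The statistic $T_m$ closes this gap.

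**Theorem 4.** *There is a numerical $C$ with the following property. For each fixed $\epsilon\in(0,1)$, some test based on at most $C\epsilon^{-5}d/\ln d$ observations has error probabilities under $H_0$ and $H_1$ that tend to zero as $d\to\infty$, uniformly in $E$ and in the law of $X$.*

The deterministic part of the proof follows the noise-sensitivity arguments of Balcan et al. (2012) and Neeman (2014). The new ingredient is that (2) gives access to the required scale without knowledge of $F$.

## 6. Proofs

### 6.1. Proof of Lemma 1

Let $\pi_m(y)=\prod_{j\le m}(1-y/j^2)$. If $0\le y\le m^2/2$, then $\prod_{j>m}(1-y/j^2)\ge e^{-2y/m}$, and Euler's product gives
$$|\pi_m(y)|\le\frac{|\sin\pi\sqrt y|}{\pi\sqrt y}\,e^{2y/m}.$$
If $y>m^2/2$, then $|\pi_m(y)|\le\sinh(\pi\sqrt y)/(\pi\sqrt y)$ and $\sqrt y\le\sqrt2\,y/m$. In both cases $\pi_m(y)^2\le2(1+y)^{-1}e^{9y/m}$, so that
$$\Pi_m(y)\le16(1+y)^{-4}e^{36y/m}.\tag{5}$$

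Put $x=t/(1-t)$ and $y=nmx/100$, so that $Z_mK_m(t)=(1+x)^{2-n}\Pi_m(y)$. If $x\le1$, then $(1+x)^{2-n}\le e^{-0.36nx}=e^{-36y/m}$. If $x>1$, we use $\Pi_m(y)\le(1+y)^{8m}$ together with
$$(1+x)^{2-n}(1+y)^{8m+4}\le(nm)^{8m+4}\,2^{8m+6-n}\le1,$$
which holds for $n\ge1000$ and $m\le\ln n$. In all cases,
$$Z_mK_m(t)\le16(1+y)^{-4}\le16\Big(1+\frac t{100h_m}\Big)^{-4}.$$
For $t\le h_m$ we have $(1-t)^{n-2}\ge1/e$ and $\pi_m(y)\ge1-\pi^2y/6\ge0.98$, hence $Z_mK_m(t)\ge0.3$. It follows that $0.3h_m\le Z_m\le Ch_m$, which proves the bounds on $K_m$.

The coefficients of $\Pi_m$ are dominated in absolute value by those of $(\sinh(\pi\sqrt y)/(\pi\sqrt y))^8$. Thus $|p_{m,j}|\le(8\pi)^{2j}/(2j)!$. Since $\binom{n-2}j\ge(n/2)^j/j!$ for $j\le8m$, and $(2j)!\ge(j!)^2$, we get
$$|w_{m,j+1}|\le4m\,\frac{(13m)^j}{j!}.\tag{6}$$
Therefore $S_m\le36m^2e^{13m}\le e^{17m}$. $\square$

### 6.2. Proof of Theorem 1

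**Lemma 2.** *For $k<n/2$, $\ \|R_k-\mathbb ER_k\|_{L^4}\le Ck\,\|Y\|_{L^8}^2/\sqrt n$.*

*Proof.* Let $\Sigma=2nR_k$, and let $\Sigma^{-j}$ be the same cyclic sum computed without observation $j$. Let $r$ be the rank of $X_j$. Deleting this observation removes $k+1$ terms and creates $k$ terms, and
$$|\Sigma-\Sigma^{-j}|\le4\sum_{|l|\le k}Y_{[r+l]}^2 .$$
The rank $r$ is uniform and independent of the sorted sample, so each $Y_{[r+l]}$ has the law of $Y$. Hence $\|\Sigma-\Sigma^{-j}\|_{L^4}\le12k\|Y\|_{L^8}^2$.

Let $\mathbb E_j$ denote conditional expectation given the first $j$ observations. The martingale increments of $\Sigma$ equal $(\mathbb E_j-\mathbb E_{j-1})(\Sigma-\Sigma^{-j})$. Burkholder's inequality gives the result. $\square$

Fix $m$, and write $\zeta_m=T_m-\mathbb ET_m$ and $\zeta^*=\max_{m'}(|\zeta_{m'}|-V(m'))_+$. By Lemma 2, $\mathbb E\zeta_m^4\le CS_m^4\,\mathbb E[Y^8]/n^2$. Consequently
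$$\mathbb E(\zeta^*)^2\le\sum_{m'}\frac{\mathbb E\zeta_{m'}^4}{V(m')^2}\le C\,\frac{\mathbb E[Y^8]}n,\qquad\mathbb E\zeta_m^2\le C\,\frac{S_m^4+\mathbb E[Y^8]}n.$$
Since $\omega(g,t)\le(1+t/h)\,\omega(g,h)$, identity (2) and Lemma 1 give
$$0\le\mathbb ET_{m'}-\sigma^2\le C\omega(g,h_m)^2\qquad\text{for all }m'\ge m.$$
Thus $A(m)\le C\omega(g,h_m)^2+|\zeta_m|+\zeta^*$. Whether $\hat m\ge m$ or $\hat m<m$, we have
$$|T_{\hat m}-T_m|\le A(m)+V(\hat m)+A(\hat m)+V(m)\le2\big(A(m)+V(m)\big).$$
Therefore
$$|\hat\sigma^2-\sigma^2|\le C\omega(g,h_m)^2+2V(m)+3|\zeta_m|+2\zeta^*.$$
Since $V(m)^2\le e^{70m}/n$, inequality (4) follows. $\square$

### 6.3. Tools for the lower bounds

Here $\|\cdot\|$ is the total variation norm, equal to $1$ for a probability measure.

**Reduction to ranks.** For $b\in\{0,1\}$, take a prior on the conditional law of $Y$ given $U$, in one of the two examples. Let $Q_b$ be the resulting law of $(Y_{[1]},\dots,Y_{[n]})$. Let $\mathbb P_{b,F}$ be the resulting law of the sample $(F^{-1}(U_i),Y_i)_{i\le n}$.

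**Lemma 3.** *For every test $\varphi$ and every $\eta>0$, there is a finite Gaussian mixture $F$ such that*
$$|\mathbb P_{1,F}\varphi-\mathbb P_{0,F}\varphi|\le\tfrac12\|Q_1-Q_0\|+\eta .$$

*Proof.* After averaging over permutations, $\varphi=\varphi(x,y)\in[0,1]$ is a function of the sorted design $x$ and the concomitants $y$.

Split $(0,1)$ into $N$ equal cells. Replace the conditional law of $Y$ given $U=u$ by its average over the cell of $u$, and condition the $U_i$ to fall in distinct cells. As $N\to\infty$, this changes the law of $(U_i,Y_i)_{i\le n}$ by $o(1)$ in total variation, by $L^1$ convergence of the averaged densities. The error does not involve $F$. It is therefore enough to prove the lemma in the modified model, with $N$ fixed.

In that model, the tuple of occupied cells $\mathbf j=(j_1<\dots<j_n)$ is uniformly distributed. Given $\mathbf j$, the concomitants have some law $Q_{b,\mathbf j}$, and are independent of the positions inside the cells. Define the bounded, finite-dimensional map
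$$\Psi(x)=\Big(\int\varphi(x,y)\,Q_{b,\mathbf j}(dy)\Big)_{b,\mathbf j}.$$
Choose an infinite set of reals all of whose increasing $n$-tuples are Lebesgue points of $\Psi$. An i.i.d. Gaussian sequence has this property almost surely. Colour each $n$-tuple by the cube containing its image under $\Psi$, in a grid of mesh $\eta/4$. Ramsey's theorem provides $z_1<\dots<z_N$ such that all tuples $z_{\mathbf j}$ have the colour of $z^*=(z_1,\dots,z_n)$.

Let $F_\tau$ be the uniform mixture of the laws $\mathcal N(z_j,\tau^2)$. As $\tau\to0$, the law of $F_\tau^{-1}(U)$ given that $U$ lies in cell $j$ approaches $\mathcal N(z_j,\tau^2)$ in total variation. Hence $\mathbb P_{b,F_\tau}\varphi$ tends to the average over $\mathbf j$ of $\Psi_{b,\mathbf j}(z_{\mathbf j})$. This is within $\eta/4$ of the average of $\Psi_{b,\mathbf j}(z^*)$, which equals $\int\varphi(z^*,y)\,Q_b(dy)$. $\square$

Suppose that $\|Q_1-Q_0\|\le0.2$. Suppose also that, with probability at least $0.9$ under prior $b$, the function $g$ belongs to the class and the target is within $|\theta_1-\theta_0|/4$ of a number $\theta_b$. Given an estimator, apply Lemma 3 with $\eta=0.1$ to the test that selects the nearest $\theta_b$. One of its two error probabilities is at least $0.4$. It follows that
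$$\text{the minimax quadratic risk is at least }\ 0.3\,(\theta_1-\theta_0)^2/16.\tag{7}$$

**Random words.** A *word* is a finite sequence of real numbers, possibly empty. Finite signed measures on words form a normed algebra. The product is induced by concatenation, and the unit $\mathbf e$ is the Dirac mass at the empty word. We identify a law on $\mathbb R$ with a law on one-letter words.

Drop words on $[0,1]$ according to a Poisson process of intensity $\ell\,dt\,\Lambda_t(dw)$, where the masses $\|\Lambda_t\|$ are bounded. Put $\Gamma_t=\Lambda_t-\|\Lambda_t\|\mathbf e$. The law $W_t$ of the concatenation up to time $t$ solves $W_t=\mathbf e+\ell\int_0^tW_r\Gamma_r\,dr$. The full concatenation therefore has the law
$$\mathcal E(\ell,\Gamma)=\mathbf e+\sum_{k\ge1}\ell^k\int_{0<t_1<\dots<t_k<1}\Gamma_{t_1}\cdots\Gamma_{t_k}\,dt.\tag{8}$$
Coupling the Poisson processes of nonempty words for two such families gives
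$$\|\mathcal E(\ell,\Gamma)-\mathcal E(\ell,\Gamma')\|\le2\ell\,\sup_t\|\Gamma_t-\Gamma'_t\|.\tag{9}$$

**Lemma 4.** *For each integer $J\ge2$, there is a finitely supported signed measure $\mu$ on $[1/(30J),\,J/30]$, with total mass $1$ and $\|\mu\|\le9$, such that whenever $\sup_t\|\Gamma_t\|\le4$,*
$$\Big\|\int\big(\mathcal E(\ell,\Gamma)-\mathbf e\big)\frac{\mu(d\ell)}\ell-\int_0^1\Gamma_t\,dt\Big\|\le21e^{-J}.$$

*Proof.* Take the $J+1$ extremal points of the degree $J$ Chebyshev polynomial of the interval. Give them the Lagrange weights for evaluation at $0$. Then $\int q\,d\mu=q(0)$ for every polynomial $q$ of degree at most $J$. The weights alternate in sign, so $\|\mu\|$ is the absolute value at $0$ of that Chebyshev polynomial. This is at most $((J+1)/(J-1))^J\le9$.

By (8), $(\mathcal E(\ell,\Gamma)-\mathbf e)/\ell=\sum_{k\ge0}\ell^k\gamma_k$, with $\gamma_0=\int_0^1\Gamma_t\,dt$ and $\|\gamma_k\|\le4^{k+1}/k!$. The terms with $1\le k\le J$ are annihilated by $\mu$. For $\ell\le J/30$, the terms with $k>J$ have total norm at most $4\sum_{k>J}(4e/30)^k\le\frac73e^{-J}$. $\square$

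From now on, $J=\lceil2\ln n\rceil$, the measure $\mu$ is that of Lemma 4, and $\psi(t)=1-|2t-1|$.

**From paths to samples.** A *path* is a $120J$-Lipschitz function $f:[0,\mathcal L]\to[-1,1]$ which vanishes at both ends, with $\mathcal L\ge2n$. Given laws $(P_v)_{|v|\le1}$, the *word of the path* is formed as follows. Each point $\tau$ of a unit-rate Poisson process on $[0,\mathcal L]$ emits an independent letter with law $P_{f(\tau)}$, and the letters are read in order.

The associated regression model is the one in which $Y$ given $U=u$ has law $P_{f(\mathcal Lu)}$. If the word has at least $n$ letters, keeping $n$ of them at random gives exactly the concomitants of an $n$-sample from this model. The probability of having fewer letters tends to zero uniformly, since $\mathcal L\ge2n$. So if two random paths, with their letter laws, give word laws at distance $o(1)$, then $\|Q_1-Q_0\|=o(1)$.

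If $\mathcal L\le100n$, the periodic extension of $u\mapsto f(\mathcal Lu)$ has increments at most $36000\min\{1,\,n\ln n\,|u-u'|\}$. By concavity of $\Omega$, for any constant $x_0$,
$$x_0+af(\mathcal L\,\cdot)\in\mathcal H(\Omega)\quad\text{whenever}\quad 0\le a\le a_n:=\frac{\min\{1,\Omega(1/(n\ln n))\}}{36000}.\tag{10}$$

### 6.4. Proof of Theorem 2

#### 6.4.1. Example E2

Let $P_v$ be the Bernoulli law with parameter $x_0+av$, where $[x_0-a,x_0+a]\subset[0,1]$. Define the signed measure
$$\chi(d\ell,dz)=\frac{\mu(d\ell)}\ell\otimes(\delta_{-1}+\delta_1-2\delta_0)(dz).$$
Start from the zero function on $[0,2n]$. Under hypothesis $b$, draw a Poisson process of points $(\tau,\ell,z)$ with intensity $d\tau\otimes(|\chi|+b\chi)$. At each $\tau$, cut the axis and insert a piece of length $\ell$ carrying the profile $t\mapsto z\psi(t/\ell)$. The result is a path.

Its word has the law $\mathcal E(2n,\Gamma^b)$, with the constant generator
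$$\Gamma^b=P_0-\mathbf e+\int\Big(\mathcal E\big(\ell,(P_{z\psi(t)}-\mathbf e)_t\big)-\mathbf e\Big)\,d(|\chi|+b\chi).$$
Since $P_{-v}+P_v=2P_0$, Lemma 4 gives $\|\Gamma^1-\Gamma^0\|\le84n^{-2}$. By (9), the two word laws are at distance $O(1/n)$.

The total lengths of the inserted pieces with $z=1$, $z=-1$ and $z=0$ have respective means
$$2n(\|\mu\|+b),\qquad 2n(\|\mu\|+b),\qquad 4n(\|\mu\|-b).$$
Their variances are $O(nJ)$. Thus $\mathcal L\le100n$ with probability tending to one. Moreover, each of the two signs occupies a fraction $\rho_b+o_P(1)$ of the path, where
$$\rho_b=\frac{\|\mu\|+b}{1+4\|\mu\|},\qquad\rho_1-\rho_0\ge\frac1{37}.$$
None of these estimates depends on $a$ or $x_0$.

For continuous $\Phi$, put $I_\pm=\int_0^1\big(\Phi(x_0\pm at)-\Phi(x_0)\big)dt$. Then
$$\int_0^1\Phi(g)=\Phi(x_0)+\rho_b(I_++I_-)+o_P(1)\big(|I_+|+|I_-|\big).\tag{11}$$
Take $\Phi(x)=x(1-x)$, $x_0=1/2$ and $a=a_n$, so that $I_\pm=-a_n^2/3$. Statement (ii) follows from (7) and (10). $\square$

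#### 6.4.2. Example E1

Let $a=a_n$, which is of order $(n\ln n)^{-\beta}$. Fix an integer $M\ge2$ with $\beta(M+1)\ge2$. In this subsection, constants may depend on $\beta$ and $L$. The letter laws are
$$P_v^b=\mathcal N(av,\ 1+b\kappa a^2),$$
where $\kappa\in(0,1]$ is a constant chosen in Step 1.

*Step 1: moment matching.* Fix distinct points $z_0,\dots,z_M$ in $[-1,1]$. For $|v|\le1$, define coefficients $c_i(v)$ by
$$\sum_ic_i(v)=0,\qquad\sum_ic_i(v)\frac{(z_i-v)^j}{j+1}=-\kappa^{j/2}\,\mathbb E[\varepsilon^j]\quad(1\le j\le M).$$
This is a Vandermonde system whose determinant does not depend on $v$. Hence the $c_i$ are continuous and $\sum_i|c_i(v)|\le C\kappa$. We fix $\kappa$ so that this sum is at most $1/324$.

The signed measure
$$\mathcal N(v,\kappa)-\delta_v+\sum_ic_i(v)\int_0^1\delta_{v+(z_i-v)\psi(t)}\,dt$$
annihilates all polynomials of degree at most $M$, and its absolute moment of order $M+1$ is bounded uniformly in $v$. Integrate $x\mapsto P_x^0$ against it, and apply Taylor's formula to the Gaussian density in $L^1$. This yields
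$$\Big\|P_v^1-P_v^0+\sum_ic_i(v)\int_0^1P^0_{v+(z_i-v)\psi(t)}\,dt\Big\|\le Ca^{M+1}\le Cn^{-2}.\tag{12}$$

*Step 2: nested excursions.* A *segment* $(\ell,v,z,\lambda)$ has length $\ell$, type $\lambda\in\{1,2\}$, and profile $v_t=v+(z-v)\psi(t)$ at relative position $t\in[0,1]$. Define
$$\chi_v(d\ell,dz,d\lambda)=\frac{\mu(d\ell)}\ell\otimes\sum_ic_i(v)\,\delta_{z_i}(dz)\otimes(2\delta_1-\delta_2)(d\lambda).$$
By the choice of $\kappa$, we have $\int\ell\,d|\chi_v|\le1/12$.

Under hypothesis $b$, a segment $(\ell,v,z,\lambda)$ has children given by a Poisson process of points $(t,\ell',z',\lambda')$ with intensity
$$\ell\,dt\ \big(\lambda|\chi_{v_t}|+b\chi_{v_t}\big)(d\ell',dz',d\lambda').$$
Such a point corresponds to the child $(\ell',v_t,z',\lambda')$. It is inserted into its parent at relative position $t$, and it reproduces independently by the same rule.

The measure in parentheses is nonnegative and at most $3|\chi_{v_t}|$. The children therefore have mean total length at most $\ell/4$. A segment together with all its descendants has mean length at most $4\ell/3$. All lengths are at least $1/(30J)$, so the family is almost surely finite.

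Start from the root $(2n,0,0,1)$. Each child begins and ends at the level where it is inserted. We thus obtain a continuous function with values in $[-1,1]$ and slopes at most $120J$, that is, a path. Markov's inequality gives $\mathbb P(\mathcal L>100n)<0.03$.

*Step 3: comparison of the words.* Let $W^b(\ell,v,z,\lambda)$ be the law of the word emitted by a segment and its descendants, with letter laws $P^b$. Along the segment, its own letters and the words of its children form a Poisson process. Hence
$$W^b(\ell,v,z,\lambda)=\mathcal E\big(\ell,(\Gamma^b_{\lambda,v_t})_t\big),$$
where
$$\Gamma^b_{\lambda,v}=P_v^b-\mathbf e+\int\big(W^b(\ell',v,z',\lambda')-\mathbf e\big)\,\big(\lambda|\chi_v|+b\chi_v\big)(d\ell',dz',d\lambda').\tag{13}$$
A child of length $\ell'$ emits a nonempty word with probability at most $4\ell'/3$. So $\|W^b-\mathbf e\|\le8\ell'/3$, and $\|\Gamma^b_{\lambda,v}\|\le2+2/3\le4$.

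The two types were introduced to obtain the following identity, which is immediate from (13):
$$2\Gamma^0_{1,v}-\Gamma^0_{2,v}=P^0_v-\mathbf e .$$
Apply Lemma 4 for each $z_i$ and each type. Using this identity and $\sum_ic_i(v)=0$, we get
$$\Big\|\int(W^0-\mathbf e)\,d\chi_v-\sum_ic_i(v)\int_0^1P^0_{v+(z_i-v)\psi(t)}\,dt\Big\|\le e^{-J}\le n^{-2}.\tag{14}$$

Let $\Delta=\sup_{\lambda,v}\|\Gamma^1_{\lambda,v}-\Gamma^0_{\lambda,v}\|$, which is finite. By (13),
$$\Gamma^1_{\lambda,v}-\Gamma^0_{\lambda,v}=\Big[P_v^1-P_v^0+\int(W^0-\mathbf e)\,d\chi_v\Big]+\int(W^1-W^0)\,d\big(\lambda|\chi_v|+\chi_v\big).$$
By (12) and (14), the bracket has norm at most $Cn^{-2}$. By (9), the last integral has norm at most $2\Delta\cdot3\int\ell'\,d|\chi_v|\le\Delta/2$. Hence $\Delta\le2Cn^{-2}$. Applying (9) to the root shows that the two word laws are at distance $O(1/n)$.

Under prior $b$ we have $\sigma^2=1+b\kappa a^2$. By (10), $g=af(\mathcal L\,\cdot)$ belongs to $\mathcal H(\beta,L)$ with probability at least $0.97$. By (7), the minimax risk is at least $c\kappa^2a^4$ for large $n$, which proves (i). $\square$

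### 6.5. Proof of Corollary 1

In both examples $\mathbb E[Y^8]$ is bounded, and $\omega(g,h)\le Lh^\beta$. In (4), take $m=1$ if $\beta\ge1/4$, and $m=\lceil(1-4\beta)\ln n/140\rceil$ otherwise. This gives the upper bound.

Theorem 2 gives the first term of the lower bound. The term $n^{-1}$ follows from the usual two-point argument with constant $g$. In Example E1, compare $\sigma^2=1$ with $\sigma^2=1+cn^{-1/2}$. In Example E2, compare $g=1/4$ with $g=1/4+cn^{-1/2}$. $\square$

### 6.6. Proof of Theorem 3

*Necessity.* Suppose that $\Omega_n(1/(n\ln n))$ does not tend to zero. Then the amplitudes in (10) satisfy $a_n\ge a_*>0$ along a subsequence. A continuous function that equals its average over all small centred intervals is affine. Hence there are $x_0$ and $a\le a_*$, with $[x_0-a,x_0+a]\subset[0,1]$, such that $I_++I_-\ne0$. By (11) and (7), the minimax risk stays bounded away from zero along the subsequence.

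*Sufficiency.* By Weierstrass' theorem, it is enough to estimate $\int g^{q+1}$ uniformly consistently for each fixed $q\ge1$. Constants now depend on $q$, and $n$ is large.

For $k\in\{1,\dots,8m+1\}^q$, write $|k|=k_1+\dots+k_q$ and
$$\tilde R_k=\frac1n\sum_iY_{[i]}Y_{[i+k_1]}\cdots Y_{[i+k_1+\dots+k_q]}.$$
As in (1), we have $\mathbb E\tilde R_k=\int G\tilde B_k$. Here
$$G(t)=\int_0^1g(u)g(u+t_1)\cdots g(u+t_1+\dots+t_q)\,du,$$
and $\tilde B_k$ is the Dirichlet density
$$\tilde B_k(t)=\frac{(n-1)!}{(n-1-|k|)!}\,(1-|t|)^{n-1-q}\prod_{r=1}^q\frac{x_r^{k_r-1}}{(k_r-1)!},\qquad x_r=\frac{t_r}{1-|t|},$$
with $|t|=t_1+\dots+t_q<1$.

Let $\tilde K$ be the probability density proportional to $(1-|t|)^{n-1-q}\prod_r\Pi_m(nmx_r/100)$. It is a linear combination $\sum_k\tilde w_k\tilde B_k$. Use (5) when $\sum_rx_r\le1$, and the polynomial bound of Section 6.1 otherwise. The unnormalized density is then at most $C\prod_r(1+t_r/h_m)^{-4}$. It is also at least $c$ on $[0,h_m]^q$. As in (6), we deduce
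$$\tilde K(t)\le C\prod_r\frac{(1+t_r/h_m)^{-4}}{h_m},\qquad|\tilde w_k|\le C\prod_r\frac{m\,(13m)^{k_r-1}}{(k_r-1)!}.$$

Since $|G(t)-\int g^{q+1}|\le q\,\Omega_n(|t|)$, the estimator $\sum_k\tilde w_k\tilde R_k$ has bias at most $C\Omega_n(h_m)$. Deleting an observation affects at most $2|k|+1$ products, each lying in $[0,1]$. The argument of Lemma 2 therefore bounds the standard deviation by $Ce^{17qm}/\sqrt n$. With $m=\lfloor\ln n/(68q)\rfloor$, both quantities tend to zero. $\square$

### 6.7. Proof of Theorem 4

Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, and let $g=\mathbf 1_E\circ F^{-1}$. Tied design points have equal labels, so sorting the labels by $X_i$ or by $U_i$ gives the same sequence. Hence (2) and Lemma 2 apply.

Let $\eta=c_0\epsilon$, with $c_0$ a small numerical constant, and set
$$n=\Big\lceil\frac{100\,d}{\eta^5\ln d}\Big\rceil,\qquad m=\Big\lfloor\frac{\ln n}{68}\Big\rfloor,\qquad h=h_m,\qquad\bar t=\int_0^1tK_m(t)\,dt .$$
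For large $d$, we have $\eta^5/2\le dh\le\eta^5$. Lemma 1 gives $\bar t\asymp h$ and $\int t^2K_m\le Ch^2$.

We accept $H_0$ when $T_m\le(1+\eta)d\bar t$. The standard deviation of $T_m$ is $O(n^{-1/4})$, whereas $\eta d\bar t\ge c\eta^6$. Under $H_0$ we have $\sigma^2=0$ and $D(t)\le d\,t$, so $\mathbb ET_m\le d\bar t$. By Chebyshev's inequality, it remains to show that
$$\int DK_m\le(1+2\eta)\,d\bar t\tag{15}$$
is incompatible with $H_1$.

Assume (15). Since $g$ is binary, $2D(t)=\|g(\cdot+t)-g\|_{L^1}$, so $D$ is even and subadditive. For $t\le h$, average the inequality $D(t)\le D(r)+D(t-r)$ over $r\in[0,h]$. With Lemma 1, this gives
$$D(t)\le\frac3h\int_0^hD\le Cdh.$$
Hence $D(t)\le Cd(t+h)$ for all $t\ge0$.

Put $H=\eta^2/d\ge h$, and let $\bar g$ be $g$ convolved twice with the uniform density on $[0,H]$. Then
$$\|g-\bar g\|_{L^1}\le C\eta^2,\qquad\|\bar g''\|_\infty\le2/H^2 .$$
Taylor's formula gives $t\|\bar g'\|_{L^1}\le2D(t)+t^2/H^2$. Integrating against $K_m$, we obtain
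$$\|\bar g'\|_{L^1}\le2(1+2\eta)d+Ch/H^2\le2d(1+C\eta).$$

By the coarea formula and Sard's theorem, some regular value $\theta\in(\eta,1-\eta)$ is taken by $\bar g$ at most $2d(1+C\eta)$ times on the circle. The set $\{\bar g>\theta\}$ is thus a union of at most $d(1+C\eta)+1$ intervals of $(0,1)$. Its indicator is within $\|g-\bar g\|_{L^1}/\eta\le C\eta$ of $g$ in $L^1$. Discarding the shortest intervals leaves a union $I$ of at most $d$ intervals with
$$\|g-\mathbf 1_I\|_{L^1}\le C\eta+1/d<\epsilon,$$
for $c_0$ small and $d$ large.

Finally, $g$ is constant on each fibre of $F^{-1}$, and each fibre is an interval. On every fibre where $\mathbf 1_I$ is not constant, replace $\mathbf 1_I$ by the value of $g$. This increases neither the error nor the number of intervals. We then have $\mathbf 1_I=\mathbf 1_{E'}\circ F^{-1}$ for a union $E'$ of at most $d$ intervals, and $\mathbb P(X\in E\,\triangle\,E')<\epsilon$. This contradicts $H_1$. $\square$
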